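# Ridge regression and the universality classes of random designs in proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the distribution of the predictors in a linear model can be changed without changing any minimax risk. We assume Gaussian errors and i.i.d. predictor vectors $x\in\mathbb R^d$, whose one-dimensional marginals have uniformly bounded $2+a$ moments for some $a>0$ and first absolute moments bounded away from zero. Let $d\to\infty$ with sample size $n=O(d)$. Two such designs have the same minimax risks over all parameter sets of bounded radius, up to $o(1)$ in the risk and $o(d)$ in the sample size, if and only if the quadratic forms $x^TAx/d$, $0\preceq A\preceq I_d$, have asymptotically the same distributions under both. This happens exactly when generalized ridge regression has asymptotically the same Bayes risks under both. Every such design is approximately equivalent to a mixture of centered Gaussians, with a number of components that does not grow with $d$. An isotropic design of this kind is equivalent to the Gaussian design exactly when its quadratic forms concentrate, which is the condition behind the Marčenko–Pastur law. The main tool is a central limit theorem for posterior predictions, valid for every bounded prior after a weak auxiliary Gaussian observation.

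## 1. Introduction

Suppose that
$$y_i=x_i^T\beta+\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where $\beta\in\mathbb R^d$ is unknown, $x_1,\dots,x_n$ are i.i.d. with distribution $\mu$, and $\xi_1,\dots,\xi_n$ are i.i.d. $N(0,1)$ and independent of the predictors. We call $\mu$ the *design* and write $X=(x_1,\dots,x_n)^T$ and $y=(y_1,\dots,y_n)^T$.

Dicker [9] solved the minimax problem over spheres and balls for the Gaussian design $\gamma_d=N(0,I_d)$. If the radius is $\tau$ and $d/n\to\rho\in(0,\infty)$, then ridge regression is asymptotically minimax. Its risk converges to the positive root $R=R_r(\tau,\rho)$ of
$$\rho=\frac{\rho R}{\tau^2}+\frac{R}{1+R}, \tag{2}$$
which is a Stieltjes transform of the Marčenko–Pastur law. Section 1.4 of [9] raises the question of relaxing the Gaussian assumption.

For spheres, random matrix theory suggests an answer, because the risk of ridge regression is a spectral quantity. For cubes, sparse vectors or low-rank matrices, good estimators are nonlinear, and one might expect finer features of $\mu$ to matter. We show that, under a moment condition, they do not: designs that cannot be told apart by the risks of ridge regression cannot be told apart by the minimax risk of any bounded parameter set.

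### 1.1. Statement of problem

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B_d(\tau)$ for the closed ball of radius $\tau$ about the origin. For a $d\times d$ matrix $L$, a nonempty set $K\subseteq\mathbb R^d$ and a prior $\pi$, define
$$r_n^\mu(K;L)=\inf_{\hat\beta}\sup_{\beta\in K}E_\beta\|L(\hat\beta-\beta)\|^2,\qquad b_n^\mu(\pi;L)=\inf_{\hat\beta}\int E_\beta\|L(\hat\beta-\beta)\|^2\,d\pi(\beta).$$
The infima are over all measurable functions of $(y,X)$, and $E_\beta$ averages over both predictors and errors. We omit $L$ when $L=I_d$. Let $I_n^\mu(\pi)=I(\beta;y,X)$ be the mutual information when $\beta\sim\pi$.

**Definition 1.** Let $\kappa\ge1$ and $a=1/\kappa$. A design is *$\kappa$-regular* if, for every unit vector $\theta$,
$$E|x^T\theta|\ge\kappa^{-1}\qquad\text{and}\qquad E|x^T\theta|^{2+a}\le\kappa^{2+a}. \tag{3}$$

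Designs will be compared through their quadratic forms. With $W_1$ denoting the Wasserstein distance on the line, put
$$\Delta(\mu,\nu)=\sup_{0\preceq A\preceq I_d}W_1\big\{\mathcal L_\mu(x^TAx/d),\ \mathcal L_\nu(x^TAx/d)\big\}.$$
The problem is to decide when $r_n^\mu(K)\approx r_n^\nu(K)$ simultaneously for all $K\subseteq B_d(\tau)$.

### 1.2. Overview of results

*Section 2: Equivalent designs.* Regular designs with small $\Delta(\mu,\nu)$ have nearly the same mutual information, Bayes risk and minimax risk. This holds uniformly over bounded priors, bounded sets and quadratic losses, up to a small change in sample size (Theorem 1). The condition is also necessary, and it can be read off from ridge regression (Theorem 2).

*Section 3: A central limit theorem for posterior predictions.* After a weak auxiliary observation of $\beta$, the posterior distribution of $x^T\beta$ is nearly normal for most $x$. This is true for every bounded prior and every regular design (Theorem 3).

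*Section 4: Universality classes.* Every regular design is close to a finite Gaussian mixture (Theorem 4). An isotropic regular design belongs to the Gaussian class exactly when Dicker's formula holds in all subspaces of proportional dimension (Corollary 2). This class contains log-concave, four-wise independent, tensor and low-degree Boolean predictors.

Proofs are in the appendices.

*Note on asymptotics.* We let $d\to\infty$ with $n=O(d)$, keeping $\kappa$ and $\tau$ fixed. Risks are compared after adding $o(d)$ observations, so the results are informative when $n$ is of order $d$. We give no rates of convergence and make no claim for $d/n\to\infty$.

### 1.3. Relationship to existing work

For spectra, the role of quadratic forms is well understood. Bai and Zhou [2] and Pajor and Pastur [23] derived the Marčenko–Pastur law from their concentration. Yaskov [27] proved that concentration is also necessary if the law is to hold for all projections of the predictors. El Karoui and Kösters [10] studied how the behavior of shrinkage procedures depends on the geometry of the design. These results concern linear procedures, whereas Theorem 1 concerns all estimators.

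For nonlinear Bayes estimation, Korada and Montanari [17] and Barbier *et al.* [3] treat product priors and designs with independent entries. Work on dependent coordinates usually relies on approximate normality of $x^T\theta$, uniformly over the relevant parameters. See Hu and Lu [14], Montanari and Saeed [21] and, for mixtures, Dandi *et al.* [7].

The closest result on Bayes risks that we know is that of Xu *et al.* [25]. They assume such a uniform central limit theorem and a rotationally invariant matrix prior, and they allow nonlinear channels. In the linear model, Theorem 1 needs neither assumption. For convex empirical risk minimization under concentration assumptions, Yaakoubi *et al.* [26] split a test score into a possibly non-Gaussian mean and a Gaussian fluctuation. Theorem 3 is a statement of this kind for posteriors, without convexity or concentration. Zou and Reeves [28] prove Gaussian comparison theorems for posteriors at the level of the likelihood process. Dependent non-Gaussian designs are among the open directions in the survey [19].

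Several ideas in our proofs are borrowed.

- Exchanging one row at a time is Lindeberg's method, as in [17].
- Reeves and Pfister [24] computed the information in one more observation from a conditional central limit theorem for Gaussian predictors.
- Weak side observations are a standard way to regularize a posterior (Montanari [20], Eldan [11]).
- Theorem 4 is a regularity lemma in the manner of Frieze and Kannan [12].
- The converse in Corollary 2 follows the leave-one-out reasoning of [27].

The new ingredient is Theorem 3. Earlier central limit theorems for inner products take one factor to be Gaussian (Diaconis and Freedman [8]) or both to be log-concave (Jiang *et al.* [15]). Our use of Gaussian shifts in its proof was suggested by Latała's work on Gaussian chaos [18].

### 1.4. Distributional assumptions

Regular designs need not be centered, and their coordinates may be dependent. Condition (3) gives $E(xx^T)\preceq\kappa^2I_d$. If the design is isotropic, meaning $E(xx^T)=I_d$, then any uniform bound on a moment of $x^T\theta$ of order greater than two implies regularity for some $\kappa$, by Hölder's inequality. The design $\gamma_d$ is 2-regular.

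Some moment condition is needed. Let the first coordinate of $x$ equal $\pm d$ with probability $d^{-2}/2$ each and $0$ otherwise, and let the other coordinates be independent $N(0,1)$. This design is isotropic and $\Delta(\mu,\gamma_d)\to0$. Yet the first column of $X$ vanishes with probability tending to one, so the first coordinate of $\beta$ cannot be estimated.

The additive form of (1) also matters. It allows the posterior mean of $x^T\beta$, which can be far from normal, to be subtracted from the response. We make no claim about nonlinear links.

## 2. Equivalent designs

### 2.1. Quadratic forms determine the risk

**Theorem 1.** *Given $\kappa\ge1$ and $\tau,\alpha,\varepsilon>0$, there exist $\delta>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\mu,\nu$ be $\kappa$-regular designs on $\mathbb R^d$ with $\Delta(\mu,\nu)\le\delta$. If $n\le\alpha d$ and $n'\ge n+\varepsilon d$, then*

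(a) $|I_n^\mu(\pi)-I_n^\nu(\pi)|\le\varepsilon d$,

(b) $b_{n'}^\mu(\pi;L)\le b_n^\nu(\pi;L)+\varepsilon$,

(c) $r_{n'}^\mu(K;L)\le r_n^\nu(K;L)+\varepsilon$,

*for every prior $\pi$ on $B_d(\tau)$, every nonempty $K\subseteq B_d(\tau)$ and every $L$ with $\|L\|\le1$.*

The hypothesis is symmetric, so (b) and (c) also hold with $\mu$ and $\nu$ exchanged. The choice $L=\kappa^{-1}\{E(xx^T)\}^{1/2}$ gives prediction error. The extra observations accommodate phase transitions, since limiting risks can jump as functions of $n/d$ [3, 24]. Away from jumps they can be dropped.

**Corollary 1.** *Let $\mu_d,\nu_d$ be $\kappa$-regular with $\Delta(\mu_d,\nu_d)\to0$, and let $K_d\subseteq B_d(\tau)$. Suppose that $\mathcal R$ is nonincreasing and that $r^{\nu_d}_{\lfloor\alpha d\rfloor}(K_d)\to\mathcal R(\alpha)$ for all $\alpha$ in a dense subset of $(0,\infty)$. If $n/d\to\alpha\in(0,\infty)$ and $\mathcal R$ is continuous at $\alpha$, then*
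$$r_n^{\mu_d}(K_d)\to\mathcal R(\alpha).$$
*The same holds for Bayes risks, both for priors on $B_d(\tau)$ and for priors under which the $\sqrt d\,\beta_j$ are i.i.d. from a fixed law with finite variance.*

### 2.2. Ridge regression and the converse

For $C\succeq0$, the generalized ridge estimator
$$\hat\beta_C=CX^T(XCX^T+I_n)^{-1}y$$
is the Bayes rule for the prior $N(0,C)$. Denote its Bayes risk by $g_n^\mu(C)=b_n^\mu\{N(0,C)\}$.

**Theorem 2.** *Let $\mu=\mu_d$ and $\nu=\nu_d$ be sequences of $\kappa$-regular designs, with $\kappa$ fixed. The following are equivalent.*

(a) $\Delta(\mu,\nu)\to0$.

(b) *For all $\tau,\alpha,\varepsilon>0$ and all sufficiently large $d$,*
$$r_{n'}^\mu(K)\le r_n^\nu(K)+\varepsilon\qquad\text{and}\qquad r_{n'}^\nu(K)\le r_n^\mu(K)+\varepsilon$$
*whenever $K\subseteq B_d(\tau)$, $n\le\alpha d$ and $n'\ge n+\varepsilon d$.*

(c) *For all $\tau,\alpha>0$,*
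$$\sup_{n\le\alpha d}\ \sup_{0\preceq C\preceq(\tau^2/d)I_d}|g_n^\mu(C)-g_n^\nu(C)|\to0.$$

We call the two sequences *equivalent* when these conditions hold. The implication from (c) to (b) is the main point. Ridge regression can be far from optimal over $K$, but its risks contain everything about the design that affects the optimal risk.

## 3. A central limit theorem for posterior predictions

Let $\beta\sim\pi$, and let $Y_s=s\beta+\mathsf B_s$, where $\mathsf B$ is an independent standard Brownian motion in $\mathbb R^d$. Write $\pi_s$ for the posterior given $(Y_u)_{u\le s}$, with mean $m_s$ and covariance $C_s$. If $\pi$ is supported on $B_d(\tau)$, then
$$I(\beta;Y_s)\le s\tau^2/2.$$
Thus the observation is weak when $s\le\sigma d$ and $\sigma$ is small. For a random process $Z_s$, define the average
$$\bar E_\sigma Z_s=\frac1{\sigma d}\int_0^{\sigma d}EZ_s\,ds.$$
In this section $x\sim\mu$ is independent of $(\beta,\mathsf B)$.

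**Theorem 3.** *Fix $\kappa\ge1$, $\tau,\sigma>0$ and $t\in\mathbb R$. As $d\to\infty$,*
$$\sup_{\mu,\pi}\ \bar E_\sigma\left|\int e^{itx^T(b-m_s)}\,d\pi_s(b)-\exp\Big(-\frac{t^2}{2}x^TC_sx\Big)\right|\to0,$$
*where the supremum is over $\kappa$-regular designs $\mu$ and priors $\pi$ on $B_d(\tau)$.*

The posterior itself need not be close to a normal distribution. It may, for example, be spread over exponentially many well separated points. The proof shows that the features of $\beta$ responsible for non-normality of $x^T\beta$ can be estimated from an arbitrarily weak observation. They are therefore already known under $\pi_s$, for most $s$.

It follows that the value of one more observation depends on the design only through a quadratic form.

**Proposition 1.** *Fix $\kappa,\tau,\sigma$. There is a sequence $\omega_d\to0$ such that, for all $\mu,\pi$ as in Theorem 3,*
$$\bar E_\sigma\left|I_1^\mu(\pi_s)-\frac12\int\log(1+x^TC_sx)\,d\mu(x)\right|\le\omega_d.$$

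## 4. Universality classes

### 4.1. Gaussian mixtures

Given a finite partition of $\mathbb R^d$ into Borel cells $D_j$ with probabilities $p_j=\mu(D_j)>0$, define
$$\mu^*=\sum_jp_jN(0,\Sigma_j),\qquad \Sigma_j=E(xx^T\mid x\in D_j).$$

**Theorem 4.** *Given $\kappa\ge1$ and $\delta>0$, there exist $J$ and $d_1$ with the following property. Every $\kappa$-regular design $\mu$ in dimension $d\ge d_1$ admits a partition with at most $J$ cells for which $\mu^*$ is $2\kappa$-regular and $\Delta(\mu,\mu^*)\le\delta$.*

Consequently, all conclusions of Theorem 1 hold with $\nu$ a mixture of centered Gaussians. The number of components depends only on $\kappa,\tau,\alpha,\varepsilon$, and one mixture serves for all priors, sets and losses.

### 4.2. The Gaussian class

**Corollary 2.** *Let $\mu=\mu_d$ be isotropic and $\kappa$-regular, with $\kappa$ fixed. Fix a sequence $n=n_d$ with $d/n\to\rho\in(0,\infty)$. The following are equivalent.*

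(a) $\sup_{0\preceq A\preceq I_d}d^{-1}E|x^TAx-\operatorname{tr}A|\to0$.

(b) *$\mu_d$ is equivalent to $\gamma_d$.*

(c) *For every $\tau>0$ and every sequence of subspaces $V_d\subseteq\mathbb R^d$ whose dimensions $m$ satisfy $\liminf m/d>0$,*
$$r_n^\mu\{V_d\cap B_d(\tau)\}-R_r(\tau,m/n)\to0.$$

Thus the formula of [9], checked in subspaces at a single aspect ratio, is a complete test for Gaussian behavior.

**Proposition 2.** *Each of the following sequences of designs is isotropic, is $\kappa$-regular for a fixed $\kappa$, and is equivalent to $\gamma_d$.*

(a) *Vectors with four-wise independent coordinates of mean zero, variance one and uniformly bounded fourth moments.*

(b) *Centered isotropic log-concave vectors.*

(c) *Tensors $z_1\otimes\cdots\otimes z_k$, where $k$ is fixed, the $z_j\in\mathbb R^m$ are independent vectors as in (a), and $m\to\infty$.*

(d) *Feature vectors $(\prod_{i\in S}z_i)_{|S|\le k}$, where $k$ is fixed, $z$ is uniform on $\{-1,1\}^m$, and $m\to\infty$.*

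Concentration of quadratic forms is known in these examples or close variants [2, 6, 23]. The conclusion about risks is what is new.

By Corollary 1, the replica formulas for the Bayes risk under product priors [3, 24] extend to all four designs, at their continuity points and under the hypotheses on the prior made in those papers. In (a), each row can be generated from $O(\log d)$ random bits [1]. Part (d) covers every class of polynomials of degree at most $k$ on the Boolean cube that is bounded in $L^2$. With $n\asymp m^k$ noisy examples, such a class is as hard to learn as the corresponding Gaussian linear model, in the sense of Theorem 2(b).

## Appendix A

This appendix proves all results except Theorem 3, which is proved in Appendix B. Auxiliary lemmas are in Appendix C. We use the I-MMSE identity [13]: for a random vector $U$ with finite second moment, independent $G\sim N(0,I)$ and $V_\lambda=\lambda U+\sqrt\lambda\,G$,
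$$I(U;V_\lambda)=\frac12\int_0^\lambda E\|U-E(U\mid V_s)\|^2\,ds.$$
It may be applied conditionally on other data.

**Proof of Proposition 1.** Let $P$ be the law of $x^T(b-m_s)$ when $b\sim\pi_s$ and $x$ is fixed. Its variance is $q=x^TC_sx$, and $Eq\le\kappa^2\tau^2$. In the notation of Lemma C.2, $I_1^\mu(\pi_s)$ is the average of $\mathcal J(P)$ over $x$. That lemma gives, for all $Q,\varepsilon>0$ and some $c=c(Q,\varepsilon)$,
$$0\le\tfrac12\log(1+q)-\mathcal J(P)\le\varepsilon+c\,\varrho(P)+q\,\frac{\log(1+Q)}{2Q}.$$
By Theorem 3 and dominated convergence in $t$, $\bar E_\sigma\varrho(P)\to0$ uniformly in $\mu$ and $\pi$. Let $d\to\infty$, and then $\varepsilon\to0$ and $Q\to\infty$. ∎

**Proof of Theorem 1.**

*Step 1: one observation.* Fix $\sigma,\eta>0$. Put $p=\eta d$ and $C_s^\flat=C_s(I_d+pC_s)^{-1}$. Conditionally on $Y_s$, the best affine estimator of $\beta$ from $Y_{s+p}-Y_s$ has mean squared error $\operatorname{tr}C_s^\flat$. The posterior mean does at least as well, so
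$$E\operatorname{tr}(C_s-C_s^\flat)\le E\|m_{s+p}-m_s\|^2.$$
Lemma C.1 now gives $\bar E_\sigma\operatorname{tr}(C_s-C_s^\flat)\le\tau^2\eta/\sigma$.

Under either design, replacing $C_s$ by $C_s^\flat$ changes the mean over $x$ of $\frac12\log(1+x^TC_sx)$ by at most $\frac12\kappa^2\operatorname{tr}(C_s-C_s^\flat)$. Moreover, $0\preceq pC_s^\flat\preceq I_d$, and $z\mapsto\frac12\log(1+z/\eta)$ is $(2\eta)^{-1}$-Lipschitz on $[0,\infty)$. Proposition 1 therefore yields, for every prior on $B_d(\tau)$,
$$\bar E_\sigma|I_1^\mu(\pi_s)-I_1^\nu(\pi_s)|\le\Omega:=2\omega_d+\frac{\kappa^2\tau^2\eta}{\sigma}+\frac{\Delta(\mu,\nu)}{2\eta}. \tag{4}$$

*Step 2: exchanging rows.* Let $\mathcal H_k$ consist of $k$ observations with design $\mu$ and $n-k$ with design $\nu$. Take $\mathcal H_k$ and $\mathcal H_{k-1}$ to share $n-1$ observations, and let $\varpi$ be the posterior given the shared ones. By the chain rule,
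$$I(\beta;\mathcal H_k,Y_s)-I(\beta;\mathcal H_{k-1},Y_s)=E\{I_1^\mu(\varpi_s)-I_1^\nu(\varpi_s)\}.$$
Average over $s$, apply (4) to the prior $\varpi$, and sum over $k$. Adding $Y_s$ to the data increases the information by an amount in $[0,s\tau^2/2]$. Hence
$$|I_n^\mu(\pi)-I_n^\nu(\pi)|\le\sigma d\tau^2/2+\alpha d\,\Omega.$$
Given $\zeta>0$, choose $\sigma$, then $\eta$, and then $\delta$ and $d_0$, so that
$$|I_n^\mu(\pi)-I_n^\nu(\pi)|\le\zeta d\quad\text{for all priors on }B_d(\tau)\text{ and all }n\le\alpha d. \tag{5}$$
This proves (a).

*Step 3: Bayes risks.* Let $V=\lambda L\beta+\sqrt\lambda\,G$ with independent $G\sim N(0,I_d)$. Let $M_n^\mu(\lambda)$ be the minimum mean squared error for $L\beta$ given $(y,X,V)$. It is nonincreasing in both $n$ and $\lambda$, and $M_n^\mu(0)=b_n^\mu(\pi;L)$. The I-MMSE identity and the chain rule give
$$\frac12\int_0^\lambda M_n^\mu(s)\,ds=I(\beta;V)+E\,I_n^\mu\{\pi(\cdot\mid V)\}-I_n^\mu(\pi).$$
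The same identity holds for $\nu$. Applying (5) to $\pi$ and to $\pi(\cdot\mid V)$, we obtain
$$M_n^\mu(\lambda)\le M_n^\nu(0)+4\zeta d/\lambda.$$

Take $\lambda=\sqrt\zeta\,d$ and $j=\lceil\varepsilon d\rceil$. Since $I(\beta;V)\le\lambda\tau^2/2$, Lemma C.3 provides $k\in[n,n+j)$ with
$$M_k^\mu(0)\le M_k^\mu(\lambda)+c(\sqrt\zeta/\varepsilon)^{1/4},$$
where $c=c(\kappa,\tau)$. As $n\le k\le n'$,
$$b_{n'}^\mu(\pi;L)\le b_n^\nu(\pi;L)+4\sqrt\zeta+c(\sqrt\zeta/\varepsilon)^{1/4}.$$
Choosing $\zeta$ small proves (b). Part (c) follows on taking suprema over priors, by Lemma C.4(a). ∎

**Proof of Corollary 1.** Choose $\alpha_-<\alpha<\alpha_+$ in the dense set. By Theorem 1, every limit point of $r_n^{\mu_d}(K_d)$ lies in $[\mathcal R(\alpha_+),\mathcal R(\alpha_-)]$. Now let $\alpha_\pm\to\alpha$. The same argument applies to bounded priors.

For product priors, $\|\beta\|^2$ converges in $L^1$ to a constant. By Lemma C.4(b), conditioning on a sufficiently large fixed ball changes all Bayes risks by $o(1)$. ∎

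**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b).

For the other implications, let $0\preceq C\preceq(\tau^2/d)I_d$. Under the prior $N(0,C)$, each observation lowers the posterior covariance by a positive semidefinite matrix of rank at most one and norm at most $\tau^2/d$. In particular,
$$0\le g_n^\mu(C)-g_{n+1}^\mu(C)\le\tau^2/d. \tag{6}$$

*(b) implies (c).* Write $\beta=C^{1/2}z$ with $z\sim N(0,I_d)$. Given $X$, the bias of $\hat\beta_C$ is
$$-C^{1/2}(I_d+C^{1/2}X^TXC^{1/2})^{-1}z.$$
Its risk under $\nu$ therefore has the form $z^TQz+v$, with $v$ constant and $\|Q\|\le\tau^2/d$. Under the prior, this risk has mean $g_n^\nu(C)$ and variance at most $2\tau^4/d$. Also, $\|\beta\|^2$ has mean at most $\tau^2$ and variance at most $2\tau^4/d$.

Let $K$ be the set of $\beta\in B_d(2\tau)$ at which the risk is at most $g_n^\nu(C)+\varepsilon$. Its prior probability is $1-O(1/d)$, and $r_n^\nu(K)\le g_n^\nu(C)+\varepsilon$. With $n'=n+\lceil\varepsilon d\rceil$, inequality (6), Lemma C.4(b) and condition (b) give
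$$g_n^\mu(C)\le g_{n'}^\mu(C)+\varepsilon\tau^2+o(1)\le r_{n'}^\mu(K)+\varepsilon\tau^2+o(1)\le g_n^\nu(C)+\varepsilon(2+\tau^2)+o(1).$$
The errors are uniform in $C$ and $n\le\alpha d$. Exchanging the designs and letting $\varepsilon\to0$ proves (c).

*(c) implies (a).* Abbreviate $I_n^\mu\{N(0,C)\}$ to $I_n^\mu(C)$. Under this prior the posterior covariance given $Y_s$ is $C_s=C(I_d+sC)^{-1}\preceq C$. The chain rule and the I-MMSE identity give
$$I_n^\mu(C)=I_n^\mu(C_{\sigma d})+\frac12\int_0^{\sigma d}\{\operatorname{tr}C_s-g_n^\mu(C_s)\}\,ds.$$
Since $\operatorname{tr}C_{\sigma d}\le1/\sigma$, the first term on the right lies in $[0,n\kappa^2/(2\sigma)]$. Take $n=\lfloor\alpha d\rfloor$, use (c), and let $\sigma\to\infty$. This shows that $I_n^\mu(C)-I_n^\nu(C)=o(d)$ uniformly in $C$.

Let $C_{(k)}$ be the posterior covariance after $k$ observations. Then
$$I_n^\mu(C)=\frac12\sum_{k=0}^{n-1}E\log(1+x^TC_{(k)}x).$$
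We have $C-C_{(k)}\succeq0$ and $\operatorname{tr}(C-C_{(k)})\le k\tau^2/d$. Hence
$$0\le E_\mu\log(1+x^TCx)-\frac2nI_n^\mu(C)\le\kappa^2\tau^2\alpha,$$
and likewise for $\nu$. Letting $\alpha\to0$, we conclude that for every $c>0$,
$$\sup_{0\preceq A\preceq I_d}\big|E_\mu\log(1+c\,x^TAx/d)-E_\nu\log(1+c\,x^TAx/d)\big|\to0. \tag{7}$$

By (3) and Minkowski's inequality, the variables $x^TAx/d$ are bounded in $L^{1+a/2}$. Their laws therefore form a relatively compact set in $W_1$. If (a) failed, some subsequence of pairs of these laws would converge to distinct limits $P,P'$. By (7),
$$\int\log(1+cz)\,dP(z)=\int\log(1+cz)\,dP'(z)\qquad\text{for all }c>0.$$
Differentiating in $c$ shows that $P$ and $P'$ have the same Stieltjes transform, a contradiction. ∎

**Proof of Theorem 4.** Put $\eta=\delta/12$, $q_A=x^TAx/d$ and $\chi(x)=\mathbf 1\{\|x\|^2\le Td\}$. For $0\preceq A\preceq I_d$,
$$E\{q_A(1-\chi)\}\le\kappa^{2+a}T^{-a/2}.$$
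Choose $T$ so that this is at most $\eta$.

Equip the symmetric matrices with the inner product $\operatorname{tr}(AA')/d$, and let $\mathcal T:A\mapsto\chi q_A\in L^2(\mu)$. The operator $\mathcal T\mathcal T^*$ has kernel
$$k(x,x')=\chi(x)\chi(x')(x^Tx')^2/d.$$
By (3),
$$\sup_x\int k(x,x')\mathbf 1\{k(x,x')>\lambda\}\,d\mu(x')\le\kappa^{2+a}T^{1+a/2}\lambda^{-a/2}.$$
Choose $\lambda$ so that this is at most $\eta^2/2$. By Schur's test, the operator with kernel $k\mathbf 1\{k>\lambda\}$ has norm at most $\eta^2/2$. The remaining kernel has Hilbert–Schmidt norm at most $\lambda$. By Weyl's inequality, $\mathcal T\mathcal T^*$ has at most $N=\lceil4\lambda^2/\eta^4\rceil$ eigenvalues above $\eta^2$.

Let $\phi_l$ be corresponding orthonormal eigenfunctions. For $0\preceq A\preceq I_d$, the function $\chi q_A$ is within $\eta$ in $L^2$ of a sum $\sum_lc_l\phi_l$ with $|c_l|\le T$. Truncate and round each $\phi_l$ to a step function within $\eta/(NT)$ in $L^1$. Since $E\phi_l^2=1$, the number of values needed depends only on $\eta/(NT)$. These step functions generate a partition with at most $J=J(\kappa,\delta)$ cells, and we merge null cells into another cell.

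Each $q_A$ is within $3\eta$ in $L^1$ of a function that is constant on cells. It is therefore within $6\eta=\delta/2$ of its conditional expectation, which equals $\operatorname{tr}(A\Sigma_j)/d$ on $D_j$.

Under the component $N(0,\Sigma_j)$, $q_A$ has this same mean and standard deviation at most $\sqrt{2/d}\,\|\Sigma_j\|$. Since $p_j\|\Sigma_j\|\le\kappa^2$,
$$\Delta(\mu,\mu^*)\le\delta/2+J\kappa^2\sqrt{2/d},$$
which is at most $\delta$ for large $d$.

Finally, let $Z\sim N(0,1)$. Conditional Jensen inequalities give
$$E_{\mu^*}|x^T\theta|\ge E|Z|\,E_\mu|x^T\theta|,\qquad E_{\mu^*}|x^T\theta|^{2+a}\le E|Z|^{2+a}\,E_\mu|x^T\theta|^{2+a}.$$
Thus $\mu^*$ is $2\kappa$-regular. ∎

**Proof of Corollary 2.** The supremum in (a) differs from $\Delta(\mu,\gamma_d)$ by at most $\sqrt{2/d}$. Hence (a) and (b) are equivalent.

Under $\gamma_d$, estimation over $V_d\cap B_d(\tau)$ is the $m$-dimensional problem of [9, Section 3.2]. Its minimax risk is $R_r(\tau,m/n)+o(1)$ whenever $m/n$ stays in a compact subset of $(0,\infty)$. Since $R_r$ is continuous, (b) implies (c).

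Assume (c). Every $0\preceq A\preceq I_d$ is a convex combination of orthogonal projections, so it suffices to prove (a) for projections. Projections of rank $o(d)$ satisfy (a) trivially. We may therefore consider subspaces as in (c).

Let $z_i\in\mathbb R^m$ be the coordinates of the projection of $x_i$ on $V_d$. Fix $\tau>0$, and put
$$\lambda=m/\tau^2,\qquad Q_k=\Big(\lambda I_m+\sum_{i\le k}z_iz_i^T\Big)^{-1},\qquad q=z_n^TQ_{n-1}z_n,\qquad R=R_r(\tau,m/n).$$
The Bayes risk for the prior $N(0,\lambda^{-1}I_m)$ on $V_d$ is $E\operatorname{tr}Q_n$. Apply Lemma C.4(b) and condition (c) with radii decreasing to $\tau$. This gives $E\operatorname{tr}Q_n\le R+o(1)$. Thus $\bar q:=Eq=E\operatorname{tr}Q_{n-1}\le R+o(1)$ as well.

The Sherman–Morrison formula gives
$$m=\lambda E\operatorname{tr}Q_n+nE\frac q{1+q},$$
while (2) says that $m=\lambda R+nR/(1+R)$. Consequently,
$$E\frac{(q-\bar q)^2}{(1+q)(1+\bar q)^2}=\frac{\bar q}{1+\bar q}-E\frac q{1+q}\to0.$$
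By the Cauchy–Schwarz inequality, $E|q-\bar q|\to0$.

The variable $\|z_n\|^2-\lambda q$ is nonnegative. Its mean is $E\operatorname{tr}(I_m-\lambda Q_{n-1})\le nm/\lambda=n\tau^2$. Hence
$$E\big|\|z_n\|^2-m\big|\le\lambda E|q-\bar q|+2n\tau^2.$$
Divide by $d$, let $d\to\infty$, and then let $\tau\to0$. ∎

**Proof of Proposition 2.** Isotropy is immediate. It suffices to bound the fourth moments of the marginals and to show that $\operatorname{Var}(x^TAx)=o(d^2)$ uniformly over $0\preceq A\preceq I_d$.

(a) For symmetric $A$,
$$\operatorname{Var}(x^TAx)=\sum_jA_{jj}^2(Ex_j^4-1)+2\sum_{j\ne l}A_{jl}^2\le c\|A\|_F^2.$$
Taking $A=\theta\theta^T$ also bounds the fourth moments.

(b) The moments are bounded by Borell's lemma [5]. By Klartag [16], the Poincaré constant is $O(\log d)$. Hence $\operatorname{Var}(x^TAx)=O(d\log d)$.

(c) The fourth moment bound follows by conditioning on one factor at a time and applying Minkowski's inequality. Given all factors except $z_j$, the form $x^TAx$ is a quadratic form in $z_j$ whose matrix has norm at most $\prod_{l\ne j}\|z_l\|^2$. Part (a) and the Efron–Stein inequality give $\operatorname{Var}(x^TAx)=O(m^{2k-1})=O(d^2/m)$.

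(d) Bonami's inequality [22, Chapter 9] gives $E(x^T\theta)^4\le9^k\|\theta\|^4$. Let $P_i$ project onto the coordinates $S$ containing $i$. Then $\|P_ix\|^2\le kd/m$ and $\sum_iP_i\preceq kI_d$. Changing the sign of $z_i$ changes $x^TAx$ by $4x^TP_iAP_ix-4x^TP_iAx$. Moreover,
$$\sum_i(x^TP_iAP_ix)^2\le\frac{k^2d^2}m,\qquad \sum_i(x^TP_iAx)^2\le\frac{kd}m\sum_i\|P_iAx\|^2\le\frac{k^2d^2}m.$$
The Efron–Stein inequality completes the proof. ∎

## Appendix B

This appendix proves Theorem 3. Let $x,x'$ be independent with law $\mu$, and let $E_x$ denote integration over $x$ alone. Fix $T\ge1$ and $t_0>0$. Put $\chi=\mathbf 1\{\|x\|^2\le Td\}$, and define $\chi'$ similarly. Since $|x^Tx'|\le Td$ when $\chi\chi'=1$, condition (3) gives
$$E(\chi\chi'|x^Tx'|^3)\le(Td)^{1-a}E(\chi'|x^Tx'|^{2+a})\le\kappa^{2+a}(Td)^{2-a/2}. \tag{8}$$
Throughout, $G\sim N(0,I_d)$ is independent of everything else.

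### B.1. Estimation from a weak observation

Let $f$ be a complex function with $|f(x)|\le\chi$. For $|t|\le t_0$ and $v\in\mathbb R^d$, define
$$h(v)=E_x\{f(x)e^{itx^Tv}x\},\qquad H(v)=E_x\{f(x)e^{itx^Tv}xx^T\}.$$
By the Cauchy–Schwarz inequality, $\|h(v)\|\le\kappa$ and $\|H(v)\|\le\kappa^2$.

**Lemma B.1.** *Let $p=\eta d$ with $\eta>0$. There are functions $\hat h_p,\hat H_p$ such that, for every $v$ and $w=v+p^{-1/2}G$,*
$$E\big\|\hat h_p(w)-h(v)-itp^{-1/2}H(v)G\big\|^2\le c'd^{-a/2}, \tag{9}$$
$$E\big\|\hat H_p(w)-H(v)\big\|_F^2\le c'd^{1-a/2}. \tag{10}$$
*The constant $c'$ depends only on $\kappa,t_0,T,\eta$.*

**Proof.** Define $\hat h_p(w)$ and $\hat H_p(w)$ by replacing $e^{itx^Tv}$ in $h$ and $H$ with
$$\exp\{itx^Tw+t^2\|x\|^2/(2p)\}=e^{itx^Tv}Z_x,$$
where
$$Z_x=\exp\{itp^{-1/2}x^TG+t^2\|x\|^2/(2p)\}.$$
Put $U_x=Z_x-1-itp^{-1/2}x^TG$ and $\vartheta=t^2x^Tx'/p$. Gaussian integration over $G$ gives
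$$E\{(Z_x-1)\overline{(Z_{x'}-1)}\}=e^\vartheta-1,\qquad E(U_x\overline{U_{x'}})=e^\vartheta-1-\vartheta.$$

The vector in (9) is $E_x\{f(x)e^{itx^Tv}U_xx\}$. Expanding its squared norm as an integral over $(x,x')$ bounds the left side of (9) by
$$E\big(\chi\chi'|x^Tx'|\,|e^\vartheta-1-\vartheta|\big)\le\frac{t_0^4}{2p^2}\,e^{t_0^2T/\eta}\,E(\chi\chi'|x^Tx'|^3).$$
In the same way, the left side of (10) is at most
$$E\big\{\chi\chi'(x^Tx')^2|e^\vartheta-1|\big\}\le\frac{t_0^2}{p}\,e^{t_0^2T/\eta}\,E(\chi\chi'|x^Tx'|^3).$$
Now apply (8). ∎

### B.2. An approximate Stein identity

Let $u$ be a centered random vector, independent of $x$, with $\|u\|\le2\tau$ and covariance $C$. Put $w_p=u+p^{-1/2}G$. For fixed $x$, define
$$\varphi(t,x)=Ee^{itx^Tu},\qquad \varphi_p(t,x)=E(e^{itx^Tu}\mid w_p),$$
$$D(t,x)=E\{(x^Tu)e^{itx^Tu}\}-it\,(x^TCx)\,\varphi(t,x).$$
The function $D$ would vanish if $x^Tu$ were normal. We bound it in terms of two measures of what $w_p$ reveals about $u$:
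$$v_1(p)=E\|E(u\mid w_p)\|^2,\qquad v_2(p,t)=E\,E_x|\varphi_p(t,x)-\varphi(t,x)|^2.$$

**Lemma B.2.** *For $|t|\le t_0$ and $\eta,\eta'>0$,*
$$E_x\{\chi|D(t,x)|\}\le c\,v_1(\eta d)^{1/2}+c\,\{Tv_2(\eta'd,t)/\eta\}^{1/2}+c'd^{-a/4}.$$
*Here $c$ depends only on $\kappa,\tau,t_0$, while $c'$ may also depend on $T,\eta,\eta'$.*

**Proof.** Choose $f$ with $|f|\le\chi$ and $fD=\chi|D|$, and use it to define $h$ and $H$. Put
$$\bar H=EH(u)=E_x(f\varphi\,xx^T),\qquad e=h(u)-it\bar Hu.$$
Then $\|e\|\le\kappa+2t_0\kappa^2\tau$, and
$$E_x(\chi|D|)=E\{u^Th(u)\}-it\operatorname{tr}(C\bar H)=E(u^Te). \tag{11}$$
We show that $e$ is nearly a function of $w_p$, where $p=\eta d$.

First we bound the fluctuations of $H(u)$, using $p'=\eta'd$. By (10) and the optimality of conditional expectation,
$$E\|H(u)-E\{H(u)\mid w_{p'}\}\|_F^2\le c'd^{1-a/2}.$$
With $\psi=\varphi_{p'}-\varphi$, we have $E\{H(u)\mid w_{p'}\}-\bar H=E_x(f\psi\,xx^T)$. For fixed $w_{p'}$, its squared Frobenius norm is at most
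$$E\{\chi\chi'(x^Tx')^2|\psi(x)||\psi(x')|\}\le E\{\chi(x^Tx')^2|\psi(x)|^2\}\le\kappa^2Td\,E_x|\psi|^2.$$
Adding the two orthogonal contributions gives
$$E\|H(u)-\bar H\|_F^2\le\kappa^2Td\,v_2(p',t)+c'd^{1-a/2}. \tag{12}$$

Now set $\hat e=\hat h_p(w_p)-it\bar Hw_p$, which is a function of $w_p$. We can write
$$\hat e-e=\{\hat h_p(w_p)-h(u)-itp^{-1/2}H(u)G\}+itp^{-1/2}\{H(u)-\bar H\}G.$$
Since $G$ is independent of $u$, (9) and (12) imply
$$E\|\hat e-e\|^2\le2t_0^2\kappa^2Tv_2(p',t)/\eta+c'd^{-a/2}. \tag{13}$$

Finally, let $e^*=E(e\mid w_p)$. It satisfies the same bound as $e$, and $E\|e-e^*\|^2\le E\|e-\hat e\|^2$. Therefore
$$|E(u^Te)|\le|E\{E(u\mid w_p)^Te^*\}|+|E\{u^T(e-e^*)\}|\le c\,v_1(p)^{1/2}+2\tau(E\|\hat e-e\|^2)^{1/2}.$$
Combine this with (11) and (13). ∎

### B.3. Proof of Theorem 3

Condition on $(Y_r)_{r\le s}$, and apply Lemma B.2 to $u=\beta-m_s$. We may take $w_p=(Y_{s+p}-Y_s)/p-m_s$, and the posterior after observing $w_p$ is $\pi_{s+p}$.

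The mean of $v_1(p)$ is then $E\|m_{s+p}-m_s\|^2$. The mean of $v_2(p,t)$ is the mean squared increment, over $[s,s+p]$, of the $L^2(\mu)$-valued martingale
$$x\mapsto\int e^{itx^Tb}\,d\pi_s(b).$$
Here we used that the factor $e^{-itx^Tm_s}$ has modulus one. Lemma C.1 gives
$$\bar E_\sigma v_1(\eta d)\le\tau^2\eta/\sigma,\qquad \bar E_\sigma v_2(\eta'd,t)\le\eta'/\sigma.$$
Thus, uniformly in $|t|\le t_0$,
$$\bar E_\sigma(\chi|D|)\le c\tau(\eta/\sigma)^{1/2}+c\{T\eta'/(\eta\sigma)\}^{1/2}+c'd^{-a/4}. \tag{14}$$

With $q=x^TC_sx\ge0$, we have $\partial_t\varphi=-tq\varphi+iD$ and $\varphi(0,x)=1$. Solving this equation gives, for $t\ge0$,
$$|\varphi(t,x)-e^{-qt^2/2}|\le\int_0^t|D(t',x)|\,dt'.$$
Negative $t$ follows by conjugation. When $\chi=0$ we bound the left side by 2, and $P(\chi=0)\le\kappa^2/T$.

Take $t_0\ge|t|$. The quantity in Theorem 3 is then at most $2\kappa^2/T$ plus $t_0$ times the right side of (14). This bound does not depend on $\mu$ or $\pi$. Let $d\to\infty$, then $\eta'\to0$, then $\eta\to0$, and finally $T\to\infty$. ∎

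## Appendix C

**Lemma C.1.** *If $N_s$ is a martingale in a Hilbert space with $\|N_s\|\le c$, then*
$$\bar E_\sigma\|N_{s+p}-N_s\|^2\le c^2p/(\sigma d).$$

**Proof.** The function $F(s)=E\|N_s\|^2$ takes values in $[0,c^2]$, and $E\|N_{s+p}-N_s\|^2=F(s+p)-F(s)$. The integral of this difference over $[0,\sigma d]$ is at most $c^2p$. ∎

**Lemma C.2.** *For a centered law $P$ on $\mathbb R$ with variance $q$ and characteristic function $\hat P$, put*
$$\mathcal J(P)=I(U;U+\xi),\qquad \varrho(P)=\int|\hat P(t)-e^{-qt^2/2}|e^{-t^2}\,dt,$$
*where $U\sim P$ and $\xi\sim N(0,1)$ are independent. For all $Q,\varepsilon>0$ there is $c$ such that, for every such $P$,*
$$0\le\tfrac12\log(1+q)-\mathcal J(P)\le\varepsilon+c\,\varrho(P)+q\,\frac{\log(1+Q)}{2Q}.$$

**Proof.** The lower bound is the maximum entropy property of the normal law. For $q>Q$, the upper bound holds because $\log(1+q)/q$ decreases.

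For $q\le Q$ the difference is bounded, so it suffices to show that it tends to zero along any sequence with $\varrho(P_j)\to0$. We may assume that $q_j\to q$. The sequence is tight, and every weak limit has characteristic function $e^{-qt^2/2}$. Lower semicontinuity of relative entropy gives $\liminf\mathcal J(P_j)\ge\frac12\log(1+q)$, as required. ∎

**Lemma C.3.** *Let $\mu$ be $\kappa$-regular and $\|\beta\|\le\tau$. Let $\mathcal D_k$ denote the first $k$ observations from (1), and let $V$ be independent of all observations given $\beta$. For all $n\ge0$ and $j\ge1$, there is $k\in[n,n+j)$ with*
$$E\|E(\beta\mid\mathcal D_k,V)-E(\beta\mid\mathcal D_k)\|^2\le c(\kappa,\tau)\{I(\beta;V)/j\}^{1/4}.$$

**Proof.** By the chain rule and data processing,
$$\sum_{k=n}^{n+j-1}I(V;y_{k+1}\mid x_{k+1},\mathcal D_k)\le I(V;\beta).$$
Choose $k$ whose term is at most $\iota=I(V;\beta)/j$, and let $v$ be the difference of conditional means in the statement.

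Consider the conditional laws of $y_{k+1}$ given $(x_{k+1},\mathcal D_k)$, with and without $V$. Their means differ by $x_{k+1}^Tv$. By Pinsker's inequality, their expected total variation distance is at most $\sqrt{\iota/2}$. Truncating $y_{k+1}$ at $\pm M$ gives
$$E|x_{k+1}^Tv|\le2M\sqrt{\iota/2}+2(1+\kappa^2\tau^2)/M.$$
Since $x_{k+1}$ is independent of $v$, condition (3) yields
$$E\|v\|^2\le2\tau E\|v\|\le2\tau\kappa\,E|x_{k+1}^Tv|.$$
Optimize over $M$. ∎

**Lemma C.4.** *Let $\mu$ be regular and $K\subseteq B_d(\tau)$ be nonempty.*

(a) *$r_n^\mu(K;L)$ is the supremum of $b_n^\mu(\pi;L)$ over finitely supported priors on $K$.*

(b) *Suppose $K$ is Borel and $\pi$ has finite second moment, with $\pi(K)>0$. Let $\pi_K=\pi(\cdot\mid K)$. Then $b_n^\mu(\pi_K)\le r_n^\mu(K)$, and*
$$\pi(K)\,b_n^\mu(\pi_K)\le b_n^\mu(\pi)\le b_n^\mu(\pi_K)+\int_{K^c}(\tau+\|\beta\|)^2\,d\pi(\beta).$$

**Proof.** (a) Bayes risks never exceed the minimax risk. For finite $K$, equality is the minimax theorem [4, Chapter 5], and estimators may be taken to have values in $B_d(\tau)$. The risk functions of such estimators are uniformly equicontinuous on $B_d(\tau)$, because the Kullback–Leibler divergence between the data distributions at $\beta$ and $\beta'$ is at most $n\kappa^2\|\beta-\beta'\|^2/2$. Approximating $K$ by finite nets proves the general case.

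(b) The lower bound follows by discarding the loss on $K^c$. For the upper bound, use the posterior mean under $\pi_K$, which has norm at most $\tau$. ∎

## References

[1] Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **7** 567–583.

[2] Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18** 425–442.

[3] Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* **116** 5451–5460.

[4] Berger, J.O. (1985). *Statistical Decision Theory and Bayesian Analysis*, 2nd ed. Springer.

[5] Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

[6] Bryson, J., Vershynin, R. and Zhao, H. (2021). Marchenko–Pastur law with relaxed independence conditions. *Random Matrices Theory Appl.* **10** 2150040.

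[7] Dandi, Y., Stephan, L., Krzakala, F., Loureiro, B. and Zdeborová, L. (2023). Universality laws for Gaussian mixtures in generalized linear models. *Adv. Neural Inf. Process. Syst.* **36**.

[8] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12** 793–815.

[9] Dicker, L.H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22** 1–37.

[10] El Karoui, N. and Kösters, H. (2011). Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.

[11] Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176** 737–755.

[12] Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

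[13] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

[14] Hu, H. and Lu, Y.M. (2023). Universality laws for high-dimensional learning with random features. *IEEE Trans. Inform. Theory* **69** 1932–1964.

[15] Jiang, H., Lee, Y.T. and Vempala, S.S. (2020). A generalized central limit conjecture for convex bodies. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **2266**. Springer.

[16] Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, Paper 4.

[17] Korada, S.B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory* **57** 2440–2450.

[18] Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* **34** 2315–2331.

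[19] Maleki, A., Sen, S. *et al.* (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.

[20] Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19** 385–403.

[21] Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. In *Proc. 35th Conference on Learning Theory*.

[22] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

[23] Pajor, A. and Pastur, L. (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.* **195** 11–29.

[24] Reeves, G. and Pfister, H.D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* **65** 2252–2283.

[25] Xu, Y., Maillard, A., Zdeborová, L. and Krzakala, F. (2025). Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121.

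[26] Yaakoubi, C., Louart, C., Tiomoko, M. and Liao, Z. (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[27] Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.* **21**, Paper 73.

[28] Zou, W. and Reeves, G. (2026). Gaussian comparison theorems for high-dimensional posterior inference. arXiv:2609.15791.
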